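# Near-critical cuts and a polynomial approximation scheme for reliable network design with adaptive routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(\vartheta)$ be the polyhedron of single-commodity demand vectors that an undirected network with capacities $\vartheta$ can serve by adaptive routing. It may have exponentially many facets. We minimize a linear capacity cost subject to $\mathbb P\{\xi\in P(\vartheta)\}\ge 1-\delta$, where $\delta\le 0.15$ may be far too small for simulation. For independent or weakly correlated normal demands we give a randomized polynomial-time approximation scheme. It does not relax the reliability constraint, and its exponent does not depend on $\delta$. It cannot be made fully polynomial unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The key is a counting theorem: up to a small error in variance, all near-critical cuts belong to an efficiently computable list of polynomial length. This theorem also gives, for every fixed $0<p<1$, a deterministic approximation scheme for minimizing the capacity of a cut divided by the $p$-th power of the weight of its lighter side. The excluded case $p=1$ is the sparsest cut problem.

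## 1 Introduction

Supply and communication networks are designed to break down very rarely. Their reliability is the probability that a random demand lies in a polyhedron determined by the capacities. Pflug and Weisshaupt [17] express the gradient of this probability as a sum of integrals over the facets, and estimate it by projecting a normal sample onto every facet hyperplane. With fixed routing there is one such hyperplane per link. With adaptive routing they enumerate the extremal rays of a dual cone, whose number may be exponential.

We ask whether the adaptive design problem can be solved efficiently nevertheless. The problem is convex [19], and convex optimization can be combined with sampling [11]. However, one needs about $1/\delta$ samples to see a breakdown of probability $\delta$. Scaling methods for small $\delta$ are studied in [4], [5]. Oblivious routing [21] avoids the enumeration at the price of a factor $O(\log n)$ in capacity, where $n$ is the number of nodes. For polyhedral sets of multicommodity demands, nearly this loss is unavoidable under the exponential time hypothesis [1]. For normal supplies and demands and unrestricted $\delta$, we know of no earlier polynomial algorithm with even a constant guarantee.

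We obtain the guarantee $1+\varepsilon$ for one commodity in an undirected network with independent, or weakly correlated, normal demands. The approach is modelled on Karger's treatment of random link failures [12], which uses the fact that there are only polynomially many nearly minimum cuts. With random demands, the danger of a cut is governed by the ratio of its capacity to the standard deviation of the demand behind it. Exponentially many cuts can be nearly critical in this sense. We show that polynomially many representatives suffice, and that they can be found.

The counting theorem holds for the ratio capacity$/$weight$^p$ with any fixed $0<p<1$, and it yields an approximation scheme for the minimum of this ratio. For $p=1$ the classical guarantee is $O(\log n)$ [14], and a recent preprint [16] shows that every constant factor is NP-hard. As far as we know, no approximation scheme was available for any $0<p<1$.

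Section 2 describes the model, and section 3 states the results and the algorithms. Section 4 gives an example and a hardness result. The counting theorem is proved in section 5 and the main theorem in section 6. Section 7 treats the origin-destination traffic of [17]. The Appendix contains three tools of a standard kind.

We write $x(S)=\sum_{v\in S}x_v$. The set of links with exactly one end in $S$ is $\partial S$, and $\Delta$ is the symmetric difference. The norm $\|\cdot\|$ is Euclidean, $\Phi$ is the standard normal distribution function, and $g$ is a standard normal vector. We ignore the rounding of normal variates, roots and eigenvectors to polynomially many digits.

## 2 A motivating example

We use the stochastic transportation model of power system planning (see [20]). Let $(V,E)$ be a connected simple undirected graph with $n$ nodes. Each node $v$ other than a distinguished node $o$ has a net demand $\xi_v$. Negative demand is supply, and $o$ absorbs the imbalance.

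A demand vector $x$ belongs to $P(\vartheta)$ if some flow serves it and carries at most $\vartheta_e$ on each link $e$. By Gale's theorem [7],
$$P(\vartheta)=\{x:\ |x(S)|\le\vartheta(\partial S)\ \text{ for all } S\subseteq V\setminus\{o\}\}.$$

Let $\xi=\mu+Ug$ be normal and not constant. The required reliability is given by a number $t\ge1$, with $\delta=\Phi(-t)$. For a cost vector $h>0$ the design problem is
$$\text{minimize } h^T\vartheta\quad\text{subject to}\quad \mathbb P\{\xi\in P(\vartheta)\}\ge1-\delta. \tag{1}$$
This is the design problem of [17] with the roles of budget and reliability exchanged. We call the feasible $\vartheta$ *reliable* and denote the optimal value by OPT. The reliable designs form a convex set by Prékopa's theorem [19], since $\{(x,\vartheta):x\in P(\vartheta)\}$ is convex.

For $\vartheta>0$ define the congestion and its quantile by
$$N_\vartheta(x)=\max_{\emptyset\ne S\subseteq V\setminus\{o\}}\frac{|x(S)|}{\vartheta(\partial S)},\qquad q(\vartheta)=\min\{\lambda:\ \mathbb P\{N_\vartheta(\xi)\le\lambda\}\ge1-\delta\}.$$
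Thus $\lambda\vartheta$ is reliable exactly when $\lambda\ge q(\vartheta)$. For a given $x$, a parametric minimum cut computation finds $N_\vartheta(x)$ and a maximizing set in polynomial time.

We allow the following amount of dependence, measured by a number $\kappa\ge1$.

**Condition (C).** Let $\Gamma$ be the correlation matrix of the nonconstant demands. All its eigenvalues are at least $1/\kappa$, and at most $\kappa\log n$ of them exceed $\kappa$.

Independent demands satisfy (C) with $\kappa=1$. The large eigenvalues leave room for common factors. Means and variances are unrestricted.

## 3 The main theorem and the algorithms

**Main Theorem.** *Consider the model of section 2 under condition (C), and let $0<\varepsilon<1$. There is a randomized algorithm which, with probability at least $1-\varepsilon$, returns a reliable design of cost at most $(1+\varepsilon)\mathrm{OPT}$. For every $t\ge1$, its running time is $n^{O(\kappa^2/\varepsilon^4)}$ times a polynomial in the input length.*

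This is a complexity result, and we make no claim of practical speed. It approximates the cost; it does not estimate the breakdown probability of a given design.

To state the counting theorem, give the nodes weights $w_v\ge0$, at least two of them positive. Put $W=w(V)$. For capacities $\vartheta>0$ let
$$I_p=\min\Big\{\frac{\vartheta(\partial S)}{w(S)^p}:\ 0<w(S)\le W/2\Big\}.$$

**Theorem 2.** *Fix $0<p<1$. For every connected undirected graph and $0<\eta<1$ there is a list $\mathcal T$ of $n^{O(\eta^{-p/(1-p)})}$ node sets with the following property. For every $S$ with $w(S)\le W/2$, some $T\in\mathcal T$ satisfies*
$$w(S\Delta T)\le\eta\,\big(\vartheta(\partial S)/I_p\big)^{1/p}. \tag{2}$$
*The list can be computed deterministically in time polynomial in this bound and in the input length. The implied constant depends only on $p$.*

If the ratio of $S$ is at most $\alpha I_p$, the right side of (2) is at most $\eta\alpha^{1/p}w(S)$. The order of the exponent is optimal, as shown at the end of section 5.

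**Corollary.** *Fix $0<p<1$. A set whose ratio is at most $(1+\varepsilon)I_p$ can be found deterministically in time $n^{O(\varepsilon^{-2p/(1-p)})}$ times a polynomial in the input length.*

A *clustered tree* consists of a set $Z\subseteq V$ of centres, a map $\pi:V\to Z$, and a tree $\tau$ with vertex set $Z$. The edges of $\tau$ need not be links. Given link lengths $\ell>0$ and a scale $m>0$, send $w_v$ units from each $v$ to $\pi(v)$, and $m$ units between the ends of each edge of $\tau$, all along shortest paths. The total traffic on the links is the *load* of the clustered tree.

Put
$$D=4^{1/(1-p)},\qquad \beta=\Big(\frac{\eta}{100D}\Big)^{1/(1-p)},\qquad k=\lceil100D(2/\beta)^p\rceil .$$

**Algorithm 1** (the list)

- Start with $\mathcal T=\{\emptyset\}$. Carry out the next two steps for every scale $m=2^iw_v$ with $i$ an integer, $\beta/2\le2^i\le n$ and $0<m\le W/2$.
- Run the procedure of Proposition 2 (Appendix) with cost vector $\vartheta$ and accuracy $1/5$. Answer each query $\ell$ by the load of the clustered tree constructed in Lemma 2.
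- For each tree obtained and each set of at most $k$ of its edges, colour the centres with two colours so that the colour changes exactly on these edges. Add the preimages under $\pi$ of both colour classes to $\mathcal T$.

For the design problem take $p=1/2$ and $w_v=\operatorname{Var}\xi_v$, and set $w_o=1+\sum_{v\ne o}w_v$. Then $w(S)\le W/2$ means $o\notin S$. On the nonconstant coordinates choose $U=\operatorname{diag}(\sqrt{w_v})\,\Gamma^{1/2}$, and let $y_S$ be the vector $(\sqrt{w_v}\,1_S(v))_v$ on these coordinates. Let $F$ be the span of the eigenvectors of $\Gamma$ with eigenvalue above $\kappa$. From now on $\varepsilon\le1/10$.

**Algorithm 2** (an estimate of $q(\vartheta)$ and a cut)

- Run Algorithm 1 with $\eta=(\varepsilon/2\kappa)^2$.
- For each $T\in\mathcal T$, construct from a grid a symmetric $\varepsilon/2$-net of the unit sphere of $L_T=F+\mathbb R\,\Gamma^{1/2}y_T$. Let $X$ be the union of these nets and one arbitrary pair of opposite unit vectors.
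- Draw one sample $g$ and compute $\hat q=\max_{x\in X}N_\vartheta(\mu+U(g+tx))$.
- If the maximum is attained by the demand vector $\zeta$ and the set $S$, return $\hat q$ and $y=1_{\partial S}/|\zeta(S)|$.

The shifts by $tx$ replace the projections onto all facets used in [17]. The vector $y$ replaces the gradient: by Lemma 4 it acts as an approximate supergradient of $1/q$.

Each net needs at most $(C/\varepsilon)^{1+\kappa\log n}$ points, with $C$ an absolute constant. Hence there is a bound $|X|\le M=n^{O(\kappa^2/\varepsilon^2)}$ that does not depend on $\vartheta$. Let $J=O(|E|\varepsilon^{-2}\log n)$ bound the number of queries in Proposition 2.

**Algorithm 3** (the design)

- If $\varepsilon^2t^2<2\log(4JM/\varepsilon)$, use the sampling method of Proposition 3 and stop.
- Otherwise run the procedure of Proposition 2 with cost vector $h$ and accuracy $\varepsilon$. Answer each query $\vartheta$ by the vector $y$ of Algorithm 2, using a fresh sample.
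- Take the query with the least value of $\hat q\,h^T\vartheta$ and return $\hat q\,\vartheta/(1-5\varepsilon)$.

## 4 A hard example

Let $r$ be even. Join each of $r$ middle nodes to a hub $s$ by a link of capacity $r$, and to $o$ by a link of capacity $r+1$. The demands are independent and centred. The middle nodes have variance $1$, and the hub has variance $r^2/2-r/4$.

Put $z_0=r^2/2+r/4$. If $A$ is a set of middle nodes, $S=\{s\}\cup A$ and $z=w(S)$, then $\vartheta(\partial S)=r^2+|A|=z+z_0$. Therefore
$$\frac{\vartheta(\partial S)^2}{w(S)}=4z_0+\frac{(|A|-r/2)^2}{z},\qquad r^2/4\le z\le r^2. \tag{3}$$
For sets without the hub this quotient is at least $(2r+1)^2>4z_0+1$. So all $2^r$ sets in (3) are nearly critical, and no polynomial bound on the number of such cuts is possible. Yet each differs from $\{s\}$ by only a fraction $O(1/r)$ of its variance.

**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the guarantee of the Main Theorem cannot be achieved in time polynomial in the input length and $1/\varepsilon$, even for independent centred demands.*

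**Proof.** Let $H$ be a graph on the middle nodes, and add its edges as links of capacity $r^{-7}$. Call the resulting capacities $\vartheta^0$. The quotient in (3) is now at most $4z_0+5r^{-5}$ if $|A|=r/2$, and at least $4z_0+r^{-2}$ otherwise. Hence
$$I_{1/2}=(2z_0+r^{-7}b_H)/\sqrt{z_0},$$
where $b_H$ is the minimum bisection width of $H$. Computing $b_H$ is NP-hard [8].

We have $t/I_{1/2}\le q(\vartheta^0)\le(t+\sqrt{2n})/I_{1/2}$. The lower bound comes from one critical cut. The upper bound follows from $N_{\vartheta^0}(Ug)\le\|g\|/I_{1/2}$, Markov's inequality for $\|g\|^2$, and Proposition 1(i). For $t=r^{11}$ and large $r$, an estimate of $q(\vartheta^0)$ with relative error $r^{-10}$ therefore determines $b_H$.

It remains to obtain such an estimate from a design algorithm; a similar reduction is used in [1]. Run Proposition 2 with cost vector $\vartheta^0$. Answer a query $u$ by a reliable design $y$ that is optimal within $1+\varepsilon$ for the costs $u$. Since $q(\vartheta^0)\vartheta^0$ is reliable, the number $\gamma$ of Proposition 2 satisfies $1/\gamma\le(1+\varepsilon)q(\vartheta^0)$. A convex combination of the answers is reliable, so also $q(\vartheta^0)\le(1+4\varepsilon)/\gamma$. Take $\varepsilon=r^{-11}$, and call the design algorithm with a polynomially smaller parameter so that all calls succeed with probability at least $2/3$. □

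## 5 Near-critical cuts

Multiplying $\vartheta$ by a constant does not change the output of Algorithm 1. We may thus assume $I_p=1$, that is,
$$\vartheta(\partial S)\ge w(S)^p\quad\text{whenever } w(S)\le W/2. \tag{4}$$

Fix a scale $0<m\le W/2$ and lengths $\ell>0$. Regard each link $e$ as an interval of length $\ell_e$, and let $d$ be the shortest path distance on the resulting space. Let $\nu$ be the measure with density $\vartheta_e$ on link $e$. Its total mass is $\vartheta^T\ell$. We write $B(v,r)$ for the open ball and $w(B(v,r))$ for the weight of the nodes in it.

Let $R(v)$ be the least radius for which the closed ball around the node $v$ has weight greater than $m$. Then
$$w(B(v,R(v)))\le m,\qquad |R(u)-R(v)|\le d(u,v).$$

The first lemma is a region growing estimate in the manner of [14] and [6]. Because $p<1$, the usual logarithmic loss does not occur.

**Lemma 1.** $\displaystyle\sum_v w_vR(v)\le6D\,m^{1-p}\,\vartheta^T\ell$.

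**Proof.** We need only consider nodes with $w_v>0$ and $R(v)>0$. Let $0<r\le R(v)$, and let $S_s$ be the set of nodes in $B(v,s)$. The radii $s<r$ for which a given link lies in $\partial S_s$ form an interval no longer than the part of that link inside $B(v,r)$. By (4),
$$\nu(B(v,r))\ge\int_{r/2}^r\vartheta(\partial S_s)\,ds\ge\frac r2\,w(B(v,r/2))^p. \tag{5}$$

Put $r_j=4^{-j}R(v)$. The inequality $w(B(v,r_j))\le mD^{-j}$ holds for $j=0$. It fails for large $j$, because $w_v>0$. Choose $j$ such that it holds for $j$ and fails for $j+1$, and put $\rho_v=r_j/2\le R(v)/2$. From (5) and $4D^p=D$ we get
$$\nu(B(v,\rho_v))\ge r_{j+1}\,(mD^{-j-1})^p=R(v)\,m^pD^{-j-1}.$$
Consequently
$$R(v)\,w(B(v,2\rho_v))\le D\,m^{1-p}\,\nu(B(v,\rho_v)). \tag{6}$$

Divide the nodes into the classes $V_i=\{v:2^i\le R(v)<2^{i+1}\}$. Within each class, scan the balls $B(v,\rho_v)$ by decreasing radius and keep those that miss all balls kept before. Every $v\in V_i$ then lies in $B(u,2\rho_u)$ for some kept $u\in V_i$. By (6),
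$$\sum_{v\in V_i}w_vR(v)\le2D\,m^{1-p}\sum_{u\in V_i\text{ kept}}\nu(B(u,\rho_u)).$$

If the balls of $u$ and $v$ meet, then $R(u)-R(v)\le d(u,v)<(R(u)+R(v))/2$, so $R(u)<3R(v)$. A point therefore lies in kept balls of at most three classes, and in at most one from each class. Summing over $i$ proves the lemma. □

The next construction, clustering followed by a spanning tree, is familiar from rent-or-buy network design [10]. Here its cost is bounded by means of (4).

**Lemma 2.** *One can find in polynomial time a clustered tree whose load $y$ satisfies*
$$\ell^Ty\le50D\,m^{1-p}\,\vartheta^T\ell .$$

**Proof.** Scan the nodes by increasing $R(v)$. If an earlier centre lies within distance $8R(v)$ of $v$, let $\pi(v)$ be that centre. Otherwise make $v$ a centre, with $\pi(v)=v$. By Lemma 1,
$$\sum_vw_v\,d(v,\pi(v))\le48D\,m^{1-p}\,\vartheta^T\ell. \tag{7}$$

Let $\tau$ be a minimum spanning tree of the set $Z$ of centres in the metric $d$, and let $\Lambda$ be its length. If $|Z|=1$, we are done. Otherwise each centre $u$ is incident with a tree edge, and this edge is longer than $8R(u)$. Hence $\sum_{u\in Z}R(u)\le\Lambda/4$.

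For $s>0$, join two centres if their distance is less than $2s$, and let $c(s)$ be the number of components. By Kruskal's description of the minimum spanning tree,
$$\int_0^\infty(c(s)-1)\,ds=\Lambda/2.$$
To each component associate the set $Q$ of nodes at distance less than $s$ from one of its centres. These sets are disjoint, so at most one has weight above $W/2$. If a component contains a centre $u$ with $R(u)<s$, then $w(Q)>m$. By (4),
$$m^p\big(c(s)-1-|\{u\in Z:R(u)\ge s\}|\big)\le\sum_Q\vartheta(\partial Q). \tag{8}$$

Let $e=vv'$ be a link with $v\in Q$ and $v'\notin Q$. The centre nearest to $v$ belongs to the component of $Q$, so $d(v,Z)<s\le d(v,Z)+\ell_e$. Each end of $e$ thus contributes to the right side of (8) for a range of $s$ of length at most $\ell_e$. Integration gives
$$m^p(\Lambda/2-\Lambda/4)\le2\,\vartheta^T\ell.$$
So $m\Lambda\le8m^{1-p}\vartheta^T\ell$. Adding (7) and using $D\ge4$ proves the claim. □

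We now pass from one tree for each length function to a few trees that serve all cuts. This step follows the tree packings of Karger [13] and Räcke [21].

**Proof of Theorem 2.** Let $w(S)\le W/2$ and put $z=\vartheta(\partial S)^{1/p}$. By (4), $z\ge w(S)$. If $w(S)\le\eta z$, then $T=\emptyset$ satisfies (2).

Otherwise $w_v\le z\le nw_v/\eta$ for the heaviest node $v$ of $S$. Since $\beta\le\eta$, we have $\beta z\le W/2$, and Algorithm 1 uses a scale $m$ with $\beta z/2\le m\le\beta z$.

The loads at this scale are nonzero, because two nodes have positive weight. By Lemma 2 and Proposition 2, a convex combination of them is at most $100D\,m^{1-p}\vartheta$. One of the clustered trees therefore has a load $y$ with $y(\partial S)\le100D\,m^{1-p}z^p$.

For this tree let $T=\pi^{-1}(S\cap Z)$, and let $j$ be the number of edges of $\tau$ with exactly one end in $S$. The set $S\Delta T$ consists of the nodes that $S$ separates from their centres. Every path between separated nodes uses a link of $\partial S$, so
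$$w(S\Delta T)+mj\le y(\partial S)\le100D\,m^{1-p}z^p.$$
It follows that $w(S\Delta T)\le100D\beta^{1-p}z=\eta z$ and $j\le k$. Hence $T\in\mathcal T$, and (2) holds.

There are $O(n\log(n/\beta))$ scales, $O(|E|\log n)$ trees per scale, and at most $2n^k$ sets per tree. Since $k=O(\eta^{-p/(1-p)})$, the bounds on length and time follow. □

**Proof of the Corollary.** Let $S$ attain $I_p$, and take $\eta=\varepsilon^2$. Some $T\in\mathcal T$ satisfies $w(S\Delta T)\le\varepsilon^2w(S)$. We improve $T$ by a minimum cut computation, in the spirit of [2].

Each of $\vartheta(\partial S)$ and $w(S)$ is within a factor $n^2$ of an input number. By trying polynomially many values we may therefore assume that we have a number $\lambda$ with
$$1\le\lambda\varepsilon\, w(S)/\vartheta(\partial S)\le2.$$
Let $S'$ minimize $\vartheta(\partial S')+\lambda w(S'\Delta T)$. Comparison with $S$ bounds the minimum by $(1+2\varepsilon)\vartheta(\partial S)$. Thus
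$$\vartheta(\partial S')\le(1+2\varepsilon)\vartheta(\partial S),\qquad w(S'\Delta S)\le3\varepsilon\, w(S).$$
Both $S'$ and its complement have weight at least $(1-3\varepsilon)w(S)$. The lighter of them has ratio $(1+O(\varepsilon))I_p$. Return the best set found over all $T$ and $\lambda$, and rescale $\varepsilon$. □

**Remark.** The order of the exponent in Theorem 2 cannot be improved. Take a star with unit capacities, $n-1$ leaves of weight $1$ and a centre of weight $n$. Here $I_p=1$. For sets of $j=\lfloor(2\eta)^{-p/(1-p)}\rfloor$ leaves, (2) permits an error of at most $j/2$. One $T$ serves at most $n^{j/2}$ of them. For fixed $\eta$ the list thus needs $n^{j/2-o(1)}$ members.

For $p=1$ and small $\eta$ there is no polynomial list, since all bisections of a complete graph are critical.

## 6 The proof of the main theorem

Fix $\vartheta>0$ and write $q=q(\vartheta)$. We have
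$$N_\vartheta(\mu+Ug)=\max_{(a,b)\in\mathcal A}(a^Tg+b), \tag{9}$$
where $\mathcal A$ consists of the pairs $\pm(\Gamma^{1/2}y_S,\ \mu(S))/\vartheta(\partial S)$.

Each half-space $\{a^Tg+b\le q\}$ has probability at least $\Phi(t)$, so $t\|a\|+b\le q$. Using both signs gives
$$\sigma:=\max_{(a,b)\in\mathcal A}\|a\|\le q/t. \tag{10}$$
In particular, the function (9) is $q/t$-Lipschitz in $g$.

Call a finite symmetric set $X$ of unit vectors a *frame* for $\vartheta$ if, for every $(a,b)\in\mathcal A$, the vector $a$ is within distance $\varepsilon q/t$ of a line $\mathbb Rx$ with $x\in X$.

**Lemma 3.** *Under condition (C), the set $X$ of Algorithm 2 is a frame.*

**Proof.** The lower eigenvalue bound gives $w(S)=\|y_S\|^2\le\kappa\|\Gamma^{1/2}y_S\|^2$. Hence $1/I_{1/2}\le\sqrt\kappa\,\sigma$.

Let $a=\Gamma^{1/2}y_S/\vartheta(\partial S)$, and choose $T$ by Theorem 2. On $F^\perp$ the matrix $\Gamma^{1/2}$ has norm at most $\sqrt\kappa$. Therefore
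$$\operatorname{dist}(a,L_T)\le\frac{\sqrt\kappa\,\|y_S-y_T\|}{\vartheta(\partial S)}\le\frac{\sqrt{\kappa\eta}}{I_{1/2}}\le\kappa\sqrt\eta\,\sigma=\frac{\varepsilon\sigma}2.$$
The projection of $a$ onto $L_T$ has norm at most $\sigma$, so it is within $\varepsilon\sigma/2$ of a line $\mathbb Rx$ with $x\in X$. Now apply (10). □

**Lemma 4.** *Let $X$ be a frame for $\vartheta$, and suppose $\varepsilon t^2\ge\log(2|X|)$. Put $\zeta_x=\mu+U(g+tx)$.*

*(i) With probability at least $1-e^{-\varepsilon^2t^2/2}$,*
$$\max_{x\in X}N_\vartheta(\zeta_x)\ge(1-5\varepsilon)\,q(\vartheta).$$

*(ii) For every fixed $\vartheta'>0$, with probability at least $1-|X|e^{-\varepsilon^2t^2/2}$,*
$$\max_{x\in X}N_{\vartheta'}(\zeta_x)\le(1+\varepsilon)\,q(\vartheta').$$

**Proof.** (i) Assign each pair $(a,b)$ to some $x\in X$ such that $a^Tx\ge0$ and $a^\perp=a-(a^Tx)x$ has norm at most $\varepsilon q/t$. For each nonempty class $\mathcal A_x$ define
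$$G_x(g)=\max_{(a,b)\in\mathcal A_x}\big(b+t\,a^Tx+g^Ta^\perp\big).$$
This function is $\varepsilon q/t$-Lipschitz. Let $m_x$ be a median of it.

Consider the event that, for all these $x$,
$$g^Tx\le(1+\varepsilon)t\quad\text{and}\quad G_x(g)\le m_x+2\varepsilon q.$$
By Proposition 1(i), its complement has probability at most
$$2|X|\,\Phi(-(1+\varepsilon)t)\le2|X|\,e^{-\varepsilon t^2}\Phi(-t)\le\delta.$$
On the event, (10) shows that every $(a,b)\in\mathcal A_x$ satisfies
$$a^Tg+b\le G_x(g)+(a^Tx)(g^Tx-t)\le m_x+3\varepsilon q.$$
By the definition of $q$, some $x$ therefore has $m_x\ge(1-3\varepsilon)q$.

Fix this $x$. With probability at least $1-2\Phi(-\varepsilon t)\ge1-e^{-\varepsilon^2t^2/2}$, we have both $g^Tx\ge-\varepsilon t$ and $G_x(g)\ge m_x-\varepsilon^2q$. In that case
$$N_\vartheta(\zeta_x)\ge G_x(g)-\sigma\varepsilon t\ge(1-5\varepsilon)q.$$

(ii) The set $\{g:N_{\vartheta'}(\mu+Ug)\le q(\vartheta')\}$ has probability at least $\Phi(t)$. By Proposition 1(ii), $N_{\vartheta'}(\zeta_x)\le q(\vartheta')$ with probability at least $1/2$. This function of $g$ is $q(\vartheta')/t$-Lipschitz. By Proposition 1(i), it exceeds $(1+\varepsilon)q(\vartheta')$ with probability at most $\Phi(-\varepsilon t)$. Sum over $x$. □

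**The proof of the Main Theorem.** In the first branch of Algorithm 3 we have $1/\delta\le e^{O(t^2)}=n^{O(\kappa^2/\varepsilon^4)}$, and Proposition 3 gives the result.

In the second branch fix a reliable $\vartheta^*>0$ with $h^T\vartheta^*\le(1+\varepsilon)\mathrm{OPT}$. At each query apply Lemmas 3 and 4, conditionally on the past and with $\vartheta'=\vartheta^*$. The total failure probability is at most $J(1+M)e^{-\varepsilon^2t^2/2}\le\varepsilon$. Outside the failure event, every query $\vartheta$ and its answer $y$ satisfy
$$\frac1{y^T\vartheta}=\hat q\ge(1-5\varepsilon)q(\vartheta),\qquad y^T\vartheta^*\ge\frac1{N_{\vartheta^*}(\zeta)}\ge\frac1{1+\varepsilon}. \tag{11}$$
The first relation shows that the returned design is reliable.

Its cost is $\gamma/(1-5\varepsilon)$, where $\gamma=\min\hat q\,h^T\vartheta$ is the number in Proposition 2. Some convex combination $\bar y$ of the answers satisfies $\gamma\bar y\le(1+4\varepsilon)h$. Multiplying by $\vartheta^*$ and using (11) gives
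$$\gamma\le(1+4\varepsilon)(1+\varepsilon)\,h^T\vartheta^*.$$
The cost is thus $(1+O(\varepsilon))\mathrm{OPT}$. Each of the at most $J$ queries needs one run of Algorithm 1 and at most $M$ congestion computations. Replacing $\varepsilon$ by a small constant multiple completes the proof. □

## 7 Origin-destination traffic

In the communication model of [17], each of at most $n^2$ origin-destination pairs $i$ has its own demand $\xi_i$, and the links may be directed. Assume that each pair is joined by a path. Let $P(\vartheta)$ be the set of $x$ for which the amounts $\max(x_i,0)$ can be routed simultaneously.

In [17] a negative demand lies outside the admissible polyhedron. Reliability $1-\delta$ is then attainable only if
$$\mathbb P\{\xi_i<0\}\le\delta\quad\text{for every } i. \tag{12}$$
Under this condition the means dominate the fluctuations, and a frame can be found without Theorem 2.

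**Theorem 4.** *For origin-destination traffic with normal demands satisfying (12), and arbitrary nonzero covariance, problem (1) can be solved with the guarantee of the Main Theorem in time $n^{O(1/\varepsilon^4)}$ times a polynomial in the input length.*

**Proof.** Let $N_\vartheta(x)$ be the least $\lambda\ge0$ with $x\in P(\lambda\vartheta)$. By linear programming duality it equals the maximum of $z^Tx$ over all $z,\ell\ge0$ such that $\vartheta^T\ell\le1$ and each $z_i$ is at most the $\ell$-distance of pair $i$. So (9) holds with $a=U^Tz$ and $b=z^T\mu$, where $(z,\ell)$ runs through the vertices of this polytope.

Let $u_i$ be the rows of $U$. Condition (12) says $t\|u_i\|\le\mu_i$, and pairs with $\mu_i=0$ may be dropped. In particular $b\ge0$, so $t\|a\|+b\le q$ gives (10) and $b\le q$.

If $b=0$, then $a=0$. Otherwise $a/b$ is a convex combination of the vectors $u_i/\mu_i$, which have norm at most $1/t$. We use Maurey's sampling argument [18]. The average of $s=\lceil\varepsilon^{-2}\rceil$ independent draws from this combination has mean square distance at most $1/(st^2)$ from $a/b$. Hence the normalized nonzero sums of $s$ such vectors, together with their negatives, form a frame of size $n^{O(1/\varepsilon^2)}$.

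Use this frame in Algorithm 2, and return $y=\ell/z^T\zeta$ for the maximizing $\zeta$ and $(z,\ell)$. Then Lemma 4, relation (11) and Proposition 3 hold with the same proofs, and the argument of section 6 applies. □

We leave open whether Theorem 2 has an algorithmic analogue in which $w(S)$ is replaced by the weight of the origin-destination pairs that $S$ separates.

## Appendix

**Proposition 1.**

*(i) If $f$ is $L$-Lipschitz and $\mathbb P\{f(g)\le\lambda\}\ge\Phi(u)$, then $\mathbb P\{f(g)\le\lambda+Ls\}\ge\Phi(u+s)$ for all $s\ge0$.*

*(ii) If $\mathbb P\{g\in A\}\ge\Phi(u)$, then $\mathbb P\{g+x\in A\}\ge\Phi(u-\|x\|)$.*

Part (i) is the Gaussian isoperimetric inequality [3]. Part (ii) is the Neyman–Pearson lemma for a shift of the mean.

The next result is the multiplicative weights method of Garg and Könemann [9].

**Proposition 2.** *Let $h\in\mathbb R^K$ be positive and $0<\varepsilon\le1/5$. There is a procedure that makes $O(K\varepsilon^{-2}\log 2K)$ queries $u^i>0$ and has the following property. If the answers $y^i$ are nonnegative and nonzero, then some convex combination $\bar y$ of them satisfies*
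$$\bar y\le\frac{1+4\varepsilon}{\gamma}\,h,\qquad\text{where }\gamma=\min_i\frac{h^Tu^i}{(y^i)^Tu^i}.$$

**Proof.** After rescaling the coordinates, $h=(1,\dots,1)$. Start with $u^1=h$. Put $c_i=1/\max_ey^i_e$ and $u^{i+1}_e=u^i_e(1+\varepsilon c_iy^i_e)$. Stop when a coordinate reaches $H=(2K)^{1/\varepsilon}$. Each step multiplies some coordinate by $1+\varepsilon$, which bounds the number of queries.

Step $i$ multiplies $h^Tu$ by at most $1+\varepsilon c_i/\gamma$. Hence $\sum_ic_i\ge\gamma\log(H/K)/\varepsilon$. Since $1+\varepsilon s\ge(1+\varepsilon)^s$ on $[0,1]$, and all final coordinates are below $(1+\varepsilon)H$,
$$\sum_ic_iy^i_e\le\frac{\log((1+\varepsilon)H)}{\log(1+\varepsilon)}.$$
So $\bar y=\sum c_iy^i/\sum c_i$ satisfies $\gamma\bar y_e\le(1+\varepsilon)^2/(1-\varepsilon)\le1+4\varepsilon$. □

The last result covers moderate reliability levels; compare [11].

**Proposition 3.** *For $t\ge1$, a reliable design of cost $(1+O(\varepsilon))\mathrm{OPT}$ can be found with probability at least $1-\varepsilon$ in time polynomial in the input length, $1/\varepsilon$ and $1/\delta$.*

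**Proof.** We first estimate $q=q(\vartheta)$. For $0<\alpha<1$, relation (10) and Proposition 1(i) give
$$\mathbb P\{N_\vartheta(\xi)\le(1+\alpha)q\}\ge\Phi(t+\alpha t),\qquad\mathbb P\{N_\vartheta(\xi)\le(1-\alpha)q\}\le\Phi(t-\alpha t).$$
The second inequality uses the minimality of $q$. Both bounds differ from $1-\delta$ by at least $\alpha\delta/2$. By Hoeffding's inequality, the empirical quantile of $O((\alpha\delta)^{-2}\log(2/\chi))$ samples has relative error at most $\alpha$, except with probability $\chi$.

Rescale so that $h=(1,\dots,1)$, and let $K=|E|$. The reliable designs form a convex set, so $1/q$ is concave and $q$ is convex. Also, $q$ is nonincreasing and homogeneous of degree $-1$. On the box $[\varepsilon/K,3]^K$ it is therefore bounded by $(K/\varepsilon)\mathrm{OPT}$, and it has Lipschitz constant at most $(K/\varepsilon)^2\mathrm{OPT}$ in the maximum norm. Its minimum over
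$$Y=\{\vartheta:\ \vartheta_e\ge\varepsilon/K,\ h^T\vartheta\le1+\varepsilon\}$$
is at most OPT. Moreover $\mathrm{OPT}/K\le q(h)\le\mathrm{OPT}$, so OPT can be estimated within a factor $O(K)$.

Put $s=\varepsilon^4/K^2$ and $\tilde q(\vartheta)=\mathbb E\,q(\vartheta+s\omega)$, with $\omega$ uniform on $[0,1]^K$. This function is convex and within $\varepsilon^2\mathrm{OPT}$ of $q$ on $Y$. Its $e$-th partial derivative is $1/s$ times the expected difference between the values of $q(\vartheta+s\omega)$ at $\omega_e=1$ and at $\omega_e=0$.

Insert the empirical quantiles, with $\alpha$ inversely polynomial. As long as they are accurate, we obtain gradient estimates of size $\mathrm{poly}(K/\varepsilon)\,\mathrm{OPT}$ with bias at most $\varepsilon^2\mathrm{OPT}/K$ in each coordinate. After polynomially many steps, the averaged projected stochastic gradient method [15] gives $\bar\vartheta\in Y$ with
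$$\mathbb E\,q(\bar\vartheta)\le\min_Yq+O(\varepsilon^2)\mathrm{OPT}.$$
By Markov's inequality, $q(\bar\vartheta)\le(1+O(\varepsilon))\mathrm{OPT}$ with probability at least $1-\varepsilon/2$. Choose $\chi$ so that all empirical quantiles are accurate with probability at least $1-\varepsilon/2$. Finally, multiply $\bar\vartheta$ by $1+2\alpha$ times its empirical quantile. □
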